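# On the Number of Leaders Required for Transient Control in Leader-follower Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of leaders needed to keep the edge errors of a first-order leader-follower network within a prescribed performance bound. All edges share one performance function, and the controller is fixed before the initial state is known. Our lower bounds cover the prescribed performance law of Chen and Dimarogonas with any gains, and every controller with bounded inputs. We construct arbitrarily large networks of $n$ agents, with unbounded degrees, that need $n-2$ leaders. We then show that, for fixed $d\ge40$, almost every $d$-regular network admits only $O(\log n)$ followers. When the performance function decays slowly enough, the same law attains the first bound exactly and the second up to a constant factor. For unrestricted inputs tailored to the initial state we prove a weaker result: followers form a vanishing fraction of any regular network of degree at least three whose girth tends to infinity.

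**Keywords:** Leader-follower network, Prescribed performance control, Leader selection, Lower bound, Random regular graph

## 1 Introduction

Prescribed performance control (PPC) keeps an error signal inside a shrinking funnel (Bechlioulis and Rovithakis, 2008). In a formation task it holds every relative position near its target, which can prevent both collisions and loss of connectivity. Equipping every agent with such a controller is expensive. The leader-follower approach equips only the leaders and lets the followers run the plain formation protocol. Its value depends on how many agents can be left as followers, and this is the number we bound.

Chen and Dimarogonas (2019) treated this setting on trees, and Chen and Dimarogonas (2020) on graphs with cycles. Chen and Dimarogonas (2023) state necessary and sufficient conditions for a given choice of leaders, in terms of the cycles through edges and paths that join followers. They leave leader selection for future work. Limits of leader-follower networks are known for other objectives, such as controllability (Enyioha et al., 2014), robustness (Pirani et al., 2016) and scalability (Tegling et al., 2019). On the geometric side, Münch and Wojciechowski (2019) proved that heat flow on a graph never increases Lipschitz constants exactly when the curvature of Ollivier (2009) is nonnegative. Salez (2022) proved that large bounded-degree expanders have negatively curved edges. Benjamini et al. (2011) found the asymptotic distribution of the number of geodesics between two vertices chosen independently of a random regular graph.

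In contrast, we must rule out every choice of leaders, made with full knowledge of the graph. Short-range obstructions are not enough for this. Conditions on edges between followers hold for every independent set, and a $d$-regular graph has one with at least $n/(d+1)$ vertices. It even has $\Omega(n^{\epsilon})$ vertices at mutual distance at least $(1-\epsilon)\log_{d-1}n$. We therefore study the geodesics between distant vertices, simultaneously for all vertex sets of logarithmic size.

We assume scalar agents, unit edge weights and one performance function for all edges. In i) and ii), a single controller must work from every admissible initial state, and it belongs to a class that contains the PPC law and all bounded controllers (Definition 1). Our contributions are:

i) There are arbitrarily large networks that admit at most two followers. Every connected network admits two under the PPC law with a slowly decaying bound (Theorems 1 and 3).

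ii) For fixed $d\ge40$, the largest number of followers on almost every $d$-regular network is $\Theta(\log n)$. This order is again attained by the PPC law with a slowly decaying bound (Theorems 2 and 3).

iii) With arbitrary inputs, a $d$-regular network with $d\ge3$ and girth at least $12k$ admits at most $2n/(d-1)^{k-1}$ followers (Proposition 1).

Thus, under these assumptions, no refinement of the topological conditions can make the approach economical on all networks, or even on typical regular ones of degree at least 40. The proofs do not use the conditions of Chen and Dimarogonas (2023).

## 2 Preliminaries and Problem Statement

### 2.1 Graph Theory

The communication graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple, undirected and connected, with $n\ge2$ vertices. We write $y\sim v$ for adjacency and $\operatorname{dist}$ for distance. Paths do not repeat vertices, and a *geodesic* is a shortest path. For $f:\mathcal V\to\mathbb R$ let
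$$\Delta f(v)=\sum_{y\sim v}\big(f(y)-f(v)\big),$$
so that $-\Delta$ is the graph Laplacian.

We call $f$ *Lipschitz* if $|f(y)-f(z)|\le\operatorname{dist}(y,z)$ for all $y,z$. Every term of $\Delta f(v)$ then lies in $[-1,1]$. A Lipschitz function on a subset $S$ extends to $\mathcal V$ by $y\mapsto\min_{z\in S}(f(z)+\operatorname{dist}(y,z))$, and we extend such functions without comment.

A property holds *a.a.s.* if its probability for a uniformly random $d$-regular graph tends to one as $n\to\infty$, with $d$ fixed and $dn$ even. We use the pairing model, in which each vertex has $d$ half-edges and all half-edges are matched uniformly at random. A property that holds with probability tending to one in this model holds a.a.s., and for $d\ge3$ the graph is a.a.s. connected (Bollobás, 2001).

### 2.2 System Description and Control Laws

The agents are split into followers $\mathcal V_F$ and leaders $\mathcal V_L$. Let $x_j\in\mathbb R$ be the position of agent $j$ minus its desired position. Then
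$$\dot x_j=\Delta x(j)+u_j,\qquad u_j=0\ \text{ for } j\in\mathcal V_F. \tag{1}$$
The formation is achieved if all differences $x_j-x_k$ tend to zero. The transient constraint is
$$|x_j(t)-x_k(t)|<\rho(t)\qquad\text{for all } j\sim k,\ t\ge0. \tag{2}$$
The performance function $\rho$ is positive, smooth and nonincreasing, and $\rho_0=\rho(0)$. It is *exponential* if $\rho(t)=(\rho_0-\rho_\infty)e^{-lt}+\rho_\infty$ with $\rho_0>\rho_\infty>0$ and $l>0$. An initial state is *admissible* if it satisfies (2) at $t=0$.

Put $\psi(\xi)=\frac12\ln^2\frac{1+\xi}{1-\xi}$. The PPC law of Chen and Dimarogonas, with gains $g_{jk}=g_{kj}>0$, is
$$u_j=-\frac1{\rho}\sum_{k\sim j}g_{jk}\,\psi'\Big(\frac{x_j-x_k}{\rho}\Big),\qquad j\in\mathcal V_L. \tag{3}$$
The function $\psi'$ is odd, increasing and unbounded on $(-1,1)$.

**Definition 1.** (Tame controller.) A controller, possibly centralized or dynamic, is *tame* if for each $\eta\in(0,1)$ there is a constant $C_\eta$, independent of the initial state, such that for $t\le1$ and every leader $j$:

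- $u_j\le C_\eta$ whenever $x_k-x_j\le(1-\eta)\rho$ for all $k\sim j$;
- $u_j\ge-C_\eta$ whenever $x_j-x_k\le(1-\eta)\rho$ for all $k\sim j$.

The law (3) is tame for any gains. So is every controller whose inputs obey a fixed bound.

### 2.3 Problem Statement

A follower set is *feasible* if some $\rho$ and some tame controller maintain (2) from every admissible initial state. Let $\nu(\mathcal G)$ be the largest size of a feasible set. Let $\nu_{\rm PPC}(\mathcal G)$ be the largest size of a follower set for which (3), with some gains and some exponential $\rho$, maintains (2) and achieves the formation from every admissible initial state. Clearly $\nu_{\rm PPC}\le\nu$.

**Problem 1.** Determine how small $\nu$ and $\nu_{\rm PPC}$ can be, and how large they are on a typical regular network.

Here the design is fixed first, and the initial errors may then approach the bound. This is how we read the necessity proofs of Chen and Dimarogonas (2023). Raising the gains as the initial state approaches the bound, as in Chen and Dimarogonas (2019), is covered only by Remark 1 and Proposition 1.

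## 3 Necessary Numbers of Leaders

We first identify pairs of agents that cannot both be followers. We then build networks, and analyse random networks, in which every large set contains such a pair.

**Definition 2.** (Conflict.) Distinct vertices $v,w$ are *in conflict* if some Lipschitz $f$ satisfies $f(v)-f(w)=\operatorname{dist}(v,w)$ and $\Delta f(v)>\Delta f(w)$.

Replacing $f$ by $-f$ shows that the relation is symmetric. By Münch and Wojciechowski (2019, Theorem 2.1), it says that the pair has negative Ollivier curvature. The next lemma is the boundary argument of Chen and Dimarogonas (2023) in this form, with an estimate added for the motion of the leaders.

**Lemma 1.** *No two vertices of a feasible set are in conflict.*

**Proof.** Let followers $v,w$ be in conflict through $f$, with $f(w)=0$, so that $|f|\le n$. Put $D=\operatorname{dist}(v,w)$ and $\gamma=\Delta f(v)-\Delta f(w)>0$. Given $\rho$ and a tame controller, set
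$$\eta=\min\{1/4,\ \gamma/(64n^2)\},\qquad f^*=(1-2\eta)\rho_0f,\qquad C=n\rho_0+C_\eta .$$
Choose $t_1\in(0,1]$ with $Ct_1\le4\eta n\rho_0$ and $(1-2\eta)\rho_0\le(1-\eta)\rho(t_1)$. For $0<\epsilon<\eta$, start from the admissible state $x(0)=(1-\epsilon)\rho_0f$ and suppose that (2) holds.

Let $t\le t_1$, and let $j$ maximize $x_j(t)-f^*_j$. Then $x_k-x_j\le f^*_k-f^*_j\le(1-\eta)\rho(t)$ for all $k\sim j$, so $\dot x_j\le C$. In the same way $\dot x_j\ge-C$ at a minimizer. Hence $\|x-f^*\|_\infty$ grows at rate at most $C$, and on $[0,t_1]$
$$\|x-\rho_0f\|_\infty\le4\eta n\rho_0+Ct_1\le8\eta n\rho_0 .$$
Since $v,w$ are followers, $\dot x_v-\dot x_w\ge\rho_0\gamma-32\eta n^2\rho_0\ge\rho_0\gamma/2$ on this interval. Therefore
$$x_v(t_1)-x_w(t_1)\ge(1-\epsilon)\rho_0D+\rho_0\gamma t_1/2,$$
which exceeds $\rho_0D$ for small $\epsilon$. This contradicts (2), summed along a geodesic. ∎

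**Remark 1.** Suppose that any input with $|u_j|\le U$ maintains (2) from the state $(1-\epsilon)\rho_0f$ above. Then $\dot x_v-\dot x_w\ge(1-\epsilon)\rho_0\gamma-4n(n\rho_0+U)t$. Integrating until the right side vanishes gives
$$n\rho_0+U\ge\frac{(1-\epsilon)^2\rho_0\gamma^2}{8nD\epsilon}.$$
So even a controller designed for this one state needs inputs of order $1/\epsilon$.

**Theorem 1.** *For every sufficiently large integer $q$ there is a graph $\mathcal G$ with $n=240q^{14}+30$ vertices and diameter at most four such that $\nu(\mathcal G)\le2$.*

**Proof.** We construct a graph with two sides, such that any two vertices on the same side are in conflict. Lemma 1 then gives the result.

*Construction.* Put $m=15$ and $R=10m^2q$, and write $[i]=\{1,\dots,i\}$. Let $H$ be the graph whose vertices, called *classes*, are the pairs $(i,\sigma)\in[m]\times\{0,1\}$. Two classes are adjacent if they differ in exactly one coordinate. We call $\sigma$ the *side*.

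Class $c=(i,\sigma)$ receives a hub $h_c$ and a set $X_c$ of $iq^{14}$ vertices. These vertices carry the distinct labels $(v_1,\dots,v_m)$ with $v_i\in[i]$ and $v_j\in[q]$ for $j\ne i$. Join $h_c$ to all of $X_c$ and to the hubs of adjacent classes. On $X=\bigcup_cX_c$, add a graph $\Gamma$ of girth at least 13 in which each $v\in X_{(i,\sigma)}$ has exactly the following neighbours:

- $7jv_j$ neighbours in $X_{(j,\sigma)}$, for each $j\ne i$;
- $Ri+7v_i$ neighbours in $X_{(i,1-\sigma)}$.

The resulting graph has the stated order and diameter.

*Existence of $\Gamma$.* The degree sum from $X_{(i,\sigma)}$ to $X_{(j,\sigma)}$ is $7ijq^{14}(q+1)/2$, which is symmetric in $i,j$. The sums between the two sides agree by symmetry. So a multigraph with these degrees exists, and all its degrees are $O(q)$.

We use the switching argument of Erdős and Sachs (1963). Take such a multigraph with the largest girth $g$ and, subject to that, the fewest $g$-cycles. Suppose $g\le12$, and let $yz$ lie on a $g$-cycle, with $y\in X_c$ and $z\in X_{c'}$. Only $O(q^{13})$ vertices are within distance 13 of $y$. So some $y'\in X_c$ is farther away, and it has a neighbour $z'\in X_{c'}$. Replace the edges $yz,y'z'$ by $yz',y'z$.

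A new cycle may contain an old path from $\{y,z\}$ to $\{y',z'\}$, and then its length is at least 13. Otherwise it contains old paths from $y$ to $z$ and from $y'$ to $z'$, and its length is at least $2g$. So a $g$-cycle has been destroyed and no cycle of length at most $g$ created, a contradiction.

*Distances.* Let $\bar y$ be the class of a vertex $y$. Adjacent vertices have equal or adjacent classes. A path between vertices of $X$ that visits a hub uses at least two edges inside classes. Hence, for $y,z\in X$,
$$\operatorname{dist}(y,z)=\min\{\operatorname{dist}_\Gamma(y,z),\ \operatorname{dist}_H(\bar y,\bar z)+2\}. \tag{4}$$

*A test for conflict.* Let $v,w\in X$ be distinct and on the same side, so that $D=\operatorname{dist}(v,w)\le3$. Let $\phi$ be Lipschitz on $H$ with $\phi(\bar v)-\phi(\bar w)=\operatorname{dist}_H(\bar v,\bar w)$. Write $\bar\phi(y)=\phi(\bar y)$, and let $\Delta_\Gamma$ be the operator $\Delta$ of $\Gamma$. We claim that $v,w$ are in conflict if
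$$\Delta_\Gamma\bar\phi(v)-\Delta_\Gamma\bar\phi(w)\ge7. \tag{5}$$

By the girth, $\Gamma$ has at most one path $P$ of length at most six from $v$ to $w$. Let $S_v$ consist of $v$ and its $\Gamma$-neighbours, except its neighbour on $P$ if $P$ exists. Define $S_w$ likewise. For $y\in S_v$ and $z\in S_w$ we have
$$\operatorname{dist}_\Gamma(y,z)\ge D+\operatorname{dist}(y,v)+\operatorname{dist}(z,w). \tag{6}$$
Indeed, a shorter path would have length at most four and would extend to a walk of length at most six from $v$ to $w$. The edges of this walk form a tree containing $P$. In that tree the path from $y$ to $z$ runs through all of $P$, so it is not shorter after all.

Put $\tau=D-\operatorname{dist}_H(\bar v,\bar w)\in\{0,1,2\}$. Define $f=\bar\phi+\tau$ on $S_v$ and $f=\bar\phi$ on $S_w$. Then $f(v)-f(w)=D$, and $f$ is Lipschitz on each of the two sets. For $y\in S_v$ and $z\in S_w$, the difference $|f(y)-f(z)|$ is at most $\operatorname{dist}_H(\bar y,\bar z)+2$, and it is at most the right side of (6). By (4), $f$ is Lipschitz.

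The hub of $v$ and the one omitted neighbour give $\Delta f(v)\ge\Delta_\Gamma\bar\phi(v)-3$. Similarly $\Delta f(w)\le\Delta_\Gamma\bar\phi(w)+3$. This proves the claim.

*The four cases.* Let $v,w$ be distinct vertices on side $\sigma$.

1. Suppose $v,w\in X_c$. Their labels differ, so one of them, say $v$, has at least seven more neighbours than the other in some $X_{c'}$. The indicator function of $c'$ satisfies (5).
2. Suppose $v\in X_{(i,\sigma)}$ and $w\in X_{(j,\sigma)}$ with $i>j$. Let $\phi$ be $1$ at $(i,1-\sigma)$, $-1$ at $(j,\sigma)$ and $0$ elsewhere. It is Lipschitz because these two classes are not adjacent. We have $\Delta_\Gamma\bar\phi(v)\ge Ri-7mq$ and $\Delta_\Gamma\bar\phi(w)=\deg_\Gamma w\le Rj+7m+7m^2q$. So (5) holds.
3. Suppose $v=h_c$ and $w\in X$. Take $f=\operatorname{dist}(\cdot,w)$, so that $f(v)=\operatorname{dist}_H(c,\bar w)+1$. By (4), all but $O(q^2)$ vertices $y\in X_c$ have $f(y)=f(v)+1$. Thus $\Delta f(v)\ge q^{14}-O(q^2)$, while $\Delta f(w)=\deg w=O(q)$.
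4. Suppose $v=h_{(i,\sigma)}$ and $w=h_{(j,\sigma)}$ with $i>j$. For $f=\operatorname{dist}(\cdot,w)$ we have $\Delta f(v)\ge iq^{14}-m$ and $\Delta f(w)=jq^{14}+m$.

In each case $v,w$ are in conflict once $q$ is large. ∎

The hubs in Theorem 1 have large degree. We now turn to bounded degrees, where a pair can avoid conflict only by having many nearly shortest paths.

**Lemma 2.** *Let $\mathcal G$ be $d$-regular, and let $v,w$ be distinct vertices at distance $D$ that are not in conflict. Then one of them is joined to the other by at least $d/2$ paths of length at most $D+3$ with distinct first edges.*

**Proof.** Let $Y$ be the set of neighbours $y$ of $v$ such that the edge $vy$ begins no path to $w$ of length at most $D+3$. Define $Z$ symmetrically at $w$.

A walk from $y\in Y$ to $w$ that avoids $v$ has length at least $D+3$. Hence $\operatorname{dist}(y,w)\ge D+1$, and likewise $\operatorname{dist}(v,z)\ge D+1$ for $z\in Z$. Moreover $\operatorname{dist}(y,z)\ge D+2$. Indeed, a path from $y$ to $z$ either visits $v$, or extends by one edge to a walk from $y$ to $w$ that avoids $v$.

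So the function equal to $D+1$ on $Y$, $D$ at $v$, $0$ at $w$ and $-1$ on $Z$ is Lipschitz. It satisfies $\Delta f(v)-\Delta f(w)\ge2(|Y|+|Z|-d)$. As there is no conflict, $|Y|+|Z|\le d$. ∎

For Lemmas 3–5 and Theorem 2, fix $d\ge40$ and let $n$ be large. Put $b=d-1$, $\Lambda=\log_bn$ and $a=\lfloor d/2\rfloor+1$. Let $r$ be the largest integer with $b^{2r}\le n/d^{13}$, and set
$$\zeta=\frac{b^{2r}}n,\qquad \ell=2r+4,\qquad \beta=\frac1{50}\cdot\frac{\zeta}{32d},\qquad \theta=\frac1{50}\Big(\frac{\zeta}{32d}\Big)^{a}.$$
Then $d^{-15}<\zeta\le d^{-13}$ and $\ell\le\Lambda$. Choose a constant $K=K(d)$ with $K\theta\ge8$ for all large $n$, and put $s=\lceil K\ln n\rceil$.

The first lemma is a local sparsity estimate of a standard kind. For a subgraph $J$ with $e_J$ edges and $n_J$ vertices, define
$$\omega(J)=e_J-0.99\Lambda\,(e_J-n_J).$$
Attaching a tree with $j$ new edges that meets $J$ exactly in its $c$ leaves changes $\omega$ by $j-0.99(c-1)\Lambda$. When $c=2$ we call the tree an *ear*.

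**Lemma 3.** *A.a.s. every subgraph $J$ with at most $\ln^3n$ edges has $\omega(J)\ge0$.*

**Proof.** The weight is additive over components, and deleting a pendant vertex lowers it. So we may assume that a counterexample is connected with minimum degree at least two. Put $\xi=e_J-n_J$. Then $\xi\ge1$ and $b^{e_J}\le n^{0.99\xi}$.

Starting from one vertex, we can trace $J$ by $\xi+1$ walks. Each starts at a visited vertex, uses new edges, and stops on first reaching a visited vertex. For each walk there are at most $\ln^9n$ ways to choose its length $j$ and, among the visited vertices, its start and end. There are at most $2b^j$ ways to choose its outgoing half-edges. Its last step reaches the specified end with conditional probability at most $2/n$. So a counterexample exists with probability at most
$$\sum_{\xi\ge1}n\,\big(4\ln^9n/n\big)^{\xi+1}n^{0.99\xi}=o(1).\qquad∎$$

Call a list of paths *fresh* if each path has an edge that lies on no earlier path. The next lemma says that few pairs can be joined twice by a fresh list.

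**Lemma 4.** *A.a.s. no set of $s$ vertices contains $N=\lceil\beta s^2\rceil$ distinct pairs, each joined by two paths of length at most $\ell$, such that the $2N$ paths form a fresh list when the pairs are taken in lexicographic order.*

**Proof.** Condition on the presence of a set $M$ of $O(\ln^3n)$ edges, and fix $v\ne w$. We bound the expected number of paths from $v$ to $w$ that have length at most $\ell$ and contain an edge outside $M$.

Let the last edge outside $M$ be the $i$-th, and let $j$ edges follow it. Read backwards from $w$, the path starts with a *tail*: $j$ edges of $M$ followed by a half-edge not matched in $M$. Run a non-backtracking random walk from $w$ until it first picks a half-edge not matched in $M$. It follows a given tail with probability $1/(db^j)$, and these events are disjoint. Therefore $\sum_{\rm tails}b^{-j}\le d$.

From $v$ there are $db^{i-1}$ ways to choose $i$ outgoing half-edges. Once the first $i-1$ steps are revealed, the last half-edge is matched to the end of a given tail with probability at most $2/(dn)$. So the expectation is at most
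$$\sum_{\rm tails}\ \sum_{i\le\ell-j}\frac{2b^{i-1}}n\le\frac{2d}{d-2}\cdot\frac{b^\ell}n\le3b^4\zeta .$$

Apply this bound to the $2N$ paths in turn. The expected number of configurations in the statement is at most
$$n^s\binom{s^2}{N}(3b^4\zeta)^{2N}\le n^s\big(14400\,e\,d\,b^8\zeta\big)^N\le n^se^{-\beta s^2}=o(1).\qquad∎$$

Call two vertices *opposed* if more than half of the edges at each of them begin a geodesic to the other. Part (b) of the next lemma is needed only in Section 4.

**Lemma 5.** *A.a.s. every set $S$ of $s$ vertices has the following properties.*

*(a) At least $\beta s^2$ pairs in $S$ are at distance at most $2r+1$.*

*(b) If no vertex is within distance $r$ of three vertices of $S$, then at least $\theta s^2$ pairs in $S$ are opposed.*

**Proof.** It suffices to show that a fixed $S$ fails with probability $O(n^{-2s})$. We use breadth-first exposure, as Benjamini et al. (2011) do for two vertices.

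*Exploration.* The $ds$ half-edges at $S$ are called *branches* and have generation 0. Each vertex of $S$ is its own *owner*. In round $j=0,\dots,r-1$, reveal one at a time the partners of the unmatched half-edges of generation $j$. If the partner lies at a new vertex, that vertex inherits the owner, and its other $b$ half-edges become children of generation $j+1$. Otherwise the step is a *collision*. Thus the owner of a vertex is a nearest vertex of $S$. A last round $r$, described below, treats some half-edges of generation $r$.

*Collisions.* Let $j\le r+1$. The rounds before round $j$ have at most $2dsb^{j-1}$ steps, and each is a collision with conditional probability at most $4sb^j/n$. So their collisions are dominated by a binomial variable of mean at most $9s^2b^{2j}/n$. A binomial variable of mean $\mu$ reaches $k$ with probability at most $(e\mu/k)^k$. Put $r_0=\lfloor\Lambda/10\rfloor$. Outside an event of probability $O(n^{-2s})$, there are at most

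- $3s$ collisions before round $r_0$;
- $s^2/50$ collisions before round $r$;
- $\ln^3n$ collisions in all.

Call a branch *intact* if no collision before round $r_0$ uses it or a descendant of it. At most $6s$ branches are not intact. A vertex of $S$ with fewer than $a$ intact branches has at least 20 that are not intact, so there are at most $0.3s$ such vertices.

Each later collision removes at most $2b^{r-r_0}$ potential descendants of generation $r$. An intact branch therefore has at least $b^r-2b^{r-r_0}\ln^3n\ge b^r/2$ descendants of generation $r$ that are not used in collisions.

*Round $r$.* Choose disjoint sets $U,W\subset S$ of size $\lfloor s/4\rfloor$ whose vertices have at least $a$ intact branches. At each of these vertices, number $a$ intact branches $1,\dots,a$. Let $B_0$ be the set of pairs $(v,w)\in U\times W$ such that no collision so far has joined vertices owned by $v$ and $w$. Then $|B_0|\ge s^2/25-s^2/50=s^2/50$.

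In stage $i=1,\dots,a$, go through the vertices $v\in U$. For each, reveal the partners of $\lceil b^r/4\rceil$ unmatched generation-$r$ descendants of its $i$-th branch. A step is a *success* if the partner is a generation-$r$ descendant of the $i$-th branch of some $w$ with $(v,w)\in B_{i-1}$, and this pair has not yet been found in this stage. Let $B_i$ be the set of pairs found.

At a step of $v$, each pair $(v,w)\in B_{i-1}$ not yet found adds at least $b^r/(2dn)$ to the conditional probability of success. Summed over the stage, these probabilities are at least $(|B_{i-1}|-|B_i|)\zeta/(8d)$. If $|B_i|\le|B_{i-1}|/2$, the sum is at least $\mu=\zeta|B_{i-1}|/(16d)$.

For indicators $I_k$ with conditional probabilities $q_k$, the process $2^{-\sum I_k}e^{\sum q_k/2}$ is a supermartingale. Hence
$$\Pr\Big(\sum I_k\le\mu/2\ \text{ and }\ \sum q_k\ge\mu\Big)\le e^{-\mu/8}.$$
By induction on $i$, we get $|B_i|\ge\zeta|B_{i-1}|/(32d)$ except with probability $e^{-\theta s^2/4}\le n^{-2s}$ per stage. So $|B_1|\ge\beta s^2$ and $|B_a|\ge\theta s^2$. Each success gives a walk of length $2r+1$ between the two owners, which proves (a).

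*Part (b).* We show that pairs in $B_0$ are at distance at least $2r+1$. Suppose $\operatorname{dist}(v,w)\le2r$. Take a geodesic and a vertex $z$ on it within distance $r$ of both ends. Every vertex of the geodesic has an owner, and that owner is within distance $r$ of $z$. By hypothesis all these owners are $v$ or $w$.

So some edge of the geodesic joins a vertex owned by $v$ to one owned by $w$. One end of this edge is within distance $r-1$ of $S$. The edge was therefore a collision before round $r$, and $(v,w)\notin B_0$.

It follows that the $a$ walks found for a pair in $B_a$ are geodesics. They use distinct branches at both ends, so the pair is opposed. ∎

**Theorem 2.** *For each $d\ge40$ there is a constant $C$ such that a random $d$-regular graph a.a.s. satisfies $\nu(\mathcal G)\le C\ln n$.*

**Proof.** Assume the conclusions of Lemmas 3–5. By Lemma 1, it suffices to rule out a set $F$ of $5s$ vertices with no conflicting pair.

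*Step 1: the vertices of $F$ are far apart.* Let $v,w\in F$ be at distance $D$ with $0<D\le\Lambda$. By Lemma 2, one of them, say $v$, has 20 paths to the other with distinct first edges and length at most $D+3$. Start with one of these paths. Follow each of the others from $v$ until it first meets the graph built so far, and attach that ear. Lemma 3 gives
$$0\le0.99\Lambda+20(D+3)-19\cdot0.99\Lambda .$$
Hence all distances between distinct vertices of $F$ are at least $\lambda=0.89\Lambda$.

*Step 2: few edges begin shared paths.* A *link* is an oriented path of length $j\le\ell$ between distinct vertices of $F$. Its *middle edge* is its $\lceil j/2\rceil$-th edge. Since $2\lambda>\ell$, a link has no interior vertex in $F$. A link is *shared* if its middle edge lies on a link with a different unordered pair of ends. An edge at $v\in F$ is *bad* if it is the first edge of a shared link starting at $v$. We claim that there are at most $12|F|$ bad edges.

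Let a bad edge $e$ begin a link $P$ from $v$ to $w$, whose middle edge lies on a link $P'$ with an end $w'\notin\{v,w\}$. Let $z$ be an end of that middle edge. It is within distance $\ell/2+1$ of both $v$ and $w$. So it is at distance at least $\lambda-\ell/2-1$ from every vertex of $F$, and the part of $P'$ from $w'$ to $z$ has length at most $3\ell/2-\lambda+1$.

Follow this part from $w'$ until it first meets $P$. Together with $P$, this gives a tree $T_e$ with at most $5\ell/2-\lambda+1\le1.62\Lambda$ edges. Its leaves are $v,w,w'$, and it has no other vertex in $F$. The leg from $v$ to the vertex of degree three has length at most $1.62\Lambda-\lambda=0.73\Lambda$.

Now let $J$ consist of the vertices of $F$ and no edges. While some bad edge $e$ is outside $J$, traverse $T_e$ from $v$ along $e$, stop in each direction at the first vertex of $J$, and attach what was traversed. There are two possibilities:

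- It is an ear within the leg of $v$, and $\omega$ changes by at most $(0.73-0.99)\Lambda$.
- It is a tree with three leaves, and $\omega$ changes by at most $(1.62-1.98)\Lambda$.

Initially $\omega(J)=0.99\Lambda|F|$. After $4|F|$ steps, $J$ would have $O(\ln^2n)$ edges and negative weight. So the process stops earlier, by Lemma 3. Each step adds at most three edges incident with $F$, which proves the claim.

At most $4|F|/5$ vertices of $F$ have 15 or more bad edges. Choose $S\subset F$ of size $s$ whose vertices have at most 14 bad edges each.

*Step 3: too many pairs are joined twice.* By Lemma 5(a), at least $\beta s^2$ pairs in $S$ are at distance at most $\ell-3$. For each such pair, Lemma 2 gives 20 links from one end to the other with distinct first edges. At least six of them are not shared. Call one of the six $P_1$.

Suppose that the middle edges of the other five all lie on $P_1$. As in Step 1, they give five ears, each of length at most $\ell/2+1$. The resulting graph has weight at most
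$$0.99\Lambda+\ell+5(\ell/2+1-0.99\Lambda)<0,$$
contrary to Lemma 3. So one of the five, $P_2$, has its middle edge outside $P_1$.

Neither middle edge lies on a link chosen for another pair. Listing $P_1,P_2$ for each pair therefore gives a fresh list, whatever the order of the pairs. This contradicts Lemma 4. ∎

We close this section with a weaker bound that puts no restriction on the controller.

**Proposition 1.** *Let $\mathcal G$ be $d$-regular with $d\ge3$ and girth at least $12k$, where $k\ge1$ is an integer. Suppose that, for some $\rho$, every admissible initial state has some input that maintains (2). Then $|\mathcal V_F|\le2n/(d-1)^{k-1}$.*

**Proof.** Call a follower $v$ *surrounded* if every edge at $v$ begins a path of length at most $2k$ to another follower.

If $v$ is not surrounded, choose an edge for which this fails. Let $Y_v$ be the set of the $(d-1)^{k-1}$ ends of the paths of length $k$ that begin with it. If $Y_v$ met $Y_{v'}$ for some $v'\ne v$, the two paths would form a tree, and the chosen edge at $v$ would begin a path of length at most $2k$ to $v'$. So these sets are disjoint, and at most $n/(d-1)^{k-1}$ followers are not surrounded.

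It remains to show that surrounded followers are more than $2k$ apart, since their balls of radius $k$ are then disjoint. Suppose that $v,w$ are surrounded and at distance $D\le2k$. Each of the $d-1$ neighbours $y$ of $v$ off the geodesic to $w$ lies on a path of length at most $2k$ from $v$ to a follower $y^*$. Define $z$ and $z^*$ likewise at $w$.

The walks from $y^*$ through $v$ and $w$ to $z^*$ do not backtrack and have length at most $6k$, so they are geodesics. Hence there is a Lipschitz $f$ with
$$f(v)=D,\quad f(w)=0,\quad f(y^*)=D+\operatorname{dist}(y^*,v),\quad f(z^*)=-\operatorname{dist}(z^*,w).$$

Start from $(1-\epsilon)\rho_0f$. Under (2), followers move with speed at most $d\rho_0$. Summing (2) along the path from $y^*$ to $y$ gives
$$x_y-x_v\ge\rho_0(1-2k\epsilon-2dt)\ge3\rho_0/4$$
for $\epsilon\le1/(16k)$ and $t\le1/(16d)$. During this time $\dot x_v\ge\frac34(d-1)\rho_0-\rho_0\ge\rho_0/2$, and similarly $\dot x_w\le-\rho_0/2$. For small $\epsilon$, the difference $x_v-x_w$ then exceeds $\rho_0D$, contradicting (2). ∎

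## 4 Necessary and Sufficient Numbers of Leaders

We now show that the law (3) matches Theorems 1 and 2. For distinct $v,w$ at distance $D$, put
$$\chi(v,w)=\sum_{y\sim v}\big(\operatorname{dist}(y,w)-D\big)+\sum_{z\sim w}\big(\operatorname{dist}(v,z)-D\big).$$

**Lemma 6.** *Suppose that $\chi(v,w)<0$ for all distinct followers $v,w$. Let $\rho$ be exponential with $l\le1/(2\operatorname{diam}\mathcal G)$. Then, for any gains, (3) maintains (2) and achieves the formation from every admissible initial state.*

**Proof.** Consider the maximal solution on which (2) holds, and put $\hat x=x/\rho$.

*Followers.* For distinct followers $v,w$ at distance $D$, let $\sigma=\rho D-(x_v-x_w)>0$. For $y\sim v$ and $z\sim w$, (2) gives
$$x_y-x_v\le\rho(\operatorname{dist}(y,w)-D)+\sigma,\qquad x_w-x_z\le\rho(\operatorname{dist}(v,z)-D)+\sigma .$$
Since $\chi$ is an integer,
$$\dot\sigma\ge-l\rho D-\rho\chi(v,w)-2n\sigma\ge\rho_\infty/2-2n\sigma .$$
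So $\sigma$ stays bounded away from zero. Thus there is $\epsilon>0$ such that, at all times and for all distinct followers,
$$\hat x_v-\hat x_w\le\operatorname{dist}(v,w)-\epsilon. \tag{7}$$

*Leaders.* Let $\mathcal E'$ be the set of edges with a leader as an end. If it is nonempty, we use the usual PPC barrier
$$\Phi=\sum_{\{j,k\}\in\mathcal E'}g_{jk}\psi(\hat x_j-\hat x_k).$$
On $\mathcal E'$ put $\varphi_{jk}=g_{jk}\psi'(\hat x_j-\hat x_k)=-\varphi_{kj}$, and let $M=\max|\varphi_{jk}|$. For a leader $j$ put $\delta_j=\sum_{k\sim j}\varphi_{jk}$. Since
$$\dot{\hat x}_j=\Delta\hat x(j)-(\dot\rho/\rho)\hat x_j+u_j/\rho$$
and $u_j=-\delta_j/\rho$ for leaders, we obtain
$$\dot\Phi\le|\mathcal E|(2n+l)M-\rho_0^{-2}\sum_{j\in\mathcal V_L}\delta_j^2. \tag{8}$$

Put $c=(2n)^{-n}$. We claim that some leader has $|\delta_j|\ge cM$ whenever $M$ is large. Suppose not, and start from an oriented edge with $\varphi_{jk}=M$. If an edge of value $M'\ge2cM$ enters a leader, then some edge of value at least $M'/(2n)$ leaves it. The same holds backwards. Extend the edge in both directions in this way.

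Along the resulting path $\hat x$ strictly decreases. So the path has fewer than $n$ edges, all its values are at least $2cM$, and it ends at two distinct followers. For large $M$, each of its edges has a drop in $\hat x$ of more than $1-\epsilon/n$. This contradicts (7) and proves the claim.

By (8), $\dot\Phi<0$ whenever $M$ is large, and hence whenever $\Phi$ is large. So $\Phi$ is bounded. Together with (7), this keeps every edge difference of $\hat x$ in a compact subset of $(-1,1)$. The solution is therefore global.

*Convergence.* The closed loop has the form $\dot x_j=\sum_{k\sim j}a_{jk}(t)(x_k-x_j)$ with $1\le a_{jk}(t)\le A$ for some constant $A$. Its transition matrix over any unit time interval is stochastic. It is also entrywise at least $e^{-An}\exp(\mathbb A)>0$, where $\mathbb A$ is the adjacency matrix. So $\max_jx_j-\min_jx_j$ decays geometrically. ∎

**Theorem 3.** *(i) Every connected graph with $n\ge2$ has $\nu_{\rm PPC}\ge2$. In particular, the graphs of Theorem 1 need exactly $n-2$ leaders.*

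*(ii) For each $d\ge40$ there are constants $c,C>0$ such that a random $d$-regular graph a.a.s. satisfies*
$$c\ln n\le\nu_{\rm PPC}(\mathcal G)\le\nu(\mathcal G)\le C\ln n .$$

**Proof.** For (i), take two vertices at maximum distance. No term of $\chi$ is positive and at least one is negative, so Lemma 6 applies.

For (ii), the upper bound is Theorem 2. Opposed pairs have $\chi<0$. By Lemma 6, it suffices to find $c\ln n$ pairwise opposed vertices.

A ball of radius $r$ has at most $2\sqrt n$ vertices. So at most $2n^{5/2}$ triples lie in a common ball of radius $r$. A uniformly random set of $\lfloor n^{1/10}\rfloor$ vertices contains $O(n^{-1/5})$ such triples in expectation. Hence some set $W$ of this size contains none.

By Lemma 5(b), every $s$-subset of $W$ has at least $\theta s^2$ opposed pairs. By averaging, every $W'\subset W$ with $|W'|\ge s$ has a vertex opposed to at least $\theta|W'|$ others in $W'$. Select that vertex, replace $W'$ by those others, and repeat. Starting from $W$, this selects at least
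$$\frac{\ln(|W|/s)}{\ln(1/\theta)}\ge c\ln n$$
pairwise opposed vertices. ∎

**Remark 2.** The upper bounds on $\nu$ hold even for a constant $\rho$, and they do not require convergence to the formation. The matching follower sets work for all gains. So on these networks, replacing (3) by any other tame controller gains nothing in (i), and at most a constant factor in (ii).

## 5 Examples

The constants above are not optimized, and the results concern very large networks. We therefore give two analytic examples in place of simulations.

**Trees.** Consider a tree whose internal vertices all have degree $d\ge3$. Any two leaves have $\chi=-2$. By Lemma 6 all leaves can be followers, and they make up more than a fraction $(d-2)/(d-1)$ of the agents. Away from its leaves, this tree looks locally like a random $d$-regular graph. So bounded degree and the absence of short cycles do not by themselves force Theorem 2.

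**The order of quantifiers.** Let $v,w$ be adjacent followers, and attach three pendant leaders to $v$. Let $f$ be $0$ at $w$, $1$ at $v$ and $2$ at the leaders. Then $\Delta f(v)=2>1=\Delta f(w)$. By Lemma 1, no fixed gains in (3) work from all admissible states.

Theorem 2 of Chen and Dimarogonas (2023) discards pendant leaders and accepts this network. That verdict is natural if the leaders may move to the position of $v$ arbitrarily fast, after which $x_v-x_w$ decays like $e^{-2t}$. The example shows that the two readings differ, which is why Proposition 1 is stated separately.

## 6 Conclusions

With one performance function for all edges and a tame controller fixed in advance, the worst networks need exactly $n-2$ leaders. For fixed $d\ge40$, almost all $d$-regular networks need $n-\Theta(\log n)$. We have not settled the degrees $3\le d<40$, nor whether networks of bounded degree can have a bounded number of followers. Our bounds do not cover performance functions that differ between edges. For inputs tailored to the initial state, the only bound on the number of followers that we prove is Proposition 1.
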